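# Outlier-Robust PCA-like Algorithms with Error at the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a $k$-dimensional principal subspace supported on $s$ of $p$ coordinates after an adversary replaces a fraction $\rho<1/2$ of the samples. The data follow a sub-Gaussian factor model with a small-ball condition. Yang & Xu (2015) made PCA-like algorithms robust, but their error bounds stay bounded away from zero however strong the signal is. We remove this error floor with an algorithm that runs in polynomial time for fixed $k$. Apart from sampling terms, the variance it loses is $O(k^2(1+\lambda_{k+1})\rho\log(1/\rho))$, whatever the $k$ leading eigenvalues are. Under an eigengap condition we also bound the subspace distance, with no dependence on $\lambda_1/\lambda_k$. One call transfers this bound to any PCA-like algorithm, up to that algorithm's approximation error. For fixed $k$ and isotropic sub-Gaussian noise in the rank-$k$ model, the large-sample dependence on $\rho$ is optimal as $\rho\to0$.

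## 1. Main Results

Let $z_1,\dots,z_n\in\mathbb R^p$ be independent copies of $z=Ax+\xi$. Here $x\in\mathbb R^d$ and $\xi\in\mathbb R^p$ are centered, $\mathbb Exx^\top=I_d$ and $\mathbb E\xi x^\top=0$. Every marginal of $x$ or $\xi$ along a unit vector has sub-Gaussian norm at most $\theta$. The matrices $A$ and $\Gamma=\mathbb E\xi\xi^\top$ are unknown.

An adversary inspects the sample and replaces the points indexed by a set $\mathcal O$ of size at most the integer $m=\rho n$, where $0\le\rho<1/2$. We observe the resulting points $y_1,\dots,y_n$. This includes the setting of Yang & Xu (2015), where $\xi\sim\mathcal N(0,I_p)$ and outliers are only added.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma=AA^\top+\Gamma$. Fix $k\le d\le p$ with $k<p$. Let $\Pi$ project onto $k$ leading eigenvectors, and put $\delta=\lambda_k-\lambda_{k+1}$. We assume that the nonzero rows of $\Pi$ form a set $T$ with $|T|\le s$. Taking $s=p$ imposes no sparsity. We also assume that, for some $b>0$,

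$$\mathbb P(|v^\top x|\ge b)\ge2\rho+b\quad\text{for all unit vectors }v.\tag{1}$$

For small $\rho$, this follows from the Paley–Zygmund inequality. For a fixed law of $x$ that gives no mass to hyperplanes, compactness provides such a $b$ for every $\rho<1/2$.

Throughout, $c,C$ and their indexed versions are positive constants that depend only on $\theta$ and $b$. The algorithm knows $k,d,s,\rho,\theta,b$. With $r=\lceil C_0s\rceil$, where $C_0\ge2$ is fixed in Section 3.3, define

$$\alpha=\rho\log\frac1\rho,\qquad \kappa=\sqrt{\frac{d+\log p}{n}},\qquad a=\alpha+\kappa^2,$$

$$\epsilon^2=\min\Big\{r\kappa^2,\frac pn\Big\},\qquad \omega=\min\Big\{r\kappa,\sqrt{\frac pn}+\frac pn\Big\}.$$

The bounds use four further quantities, none of which involves $\lambda_1,\dots,\lambda_k$:

$$L=1+\lambda_{k+1},\qquad \phi=(\alpha+\kappa)L+\epsilon\sqrt L+\omega,$$

$$\Delta=\lambda_{k+1}-\lambda_p+\phi,\qquad Q=\epsilon^2+L\kappa^2+\alpha\Delta .$$

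We write $M[v]=v^\top Mv$, $\Pi^\perp=I-\Pi$ and $\mathcal F(k)=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=k\}$. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The matrix $Z_U$ equals $Z$ on $U\times U$ and is zero elsewhere. The sum of the diagonal entries of $Z$ other than the $r$ largest is $\operatorname{off}(Z)$.

**Definition 1.** *$\mathcal H_s$ is the convex cone of matrices $Z\succeq0$ such that $\|Z_U\|_1\le s\operatorname{tr}Z_U$ for every $U\subseteq\{1,\dots,p\}$.*

**Lemma 1.**

1. *Every $Z\succeq0$ with at most $s^2$ nonzero entries lies in $\mathcal H_s$.*
2. *If $Z\in\mathcal H_s$, then $\Pi^\perp Z\Pi^\perp\in\mathcal H_{2s}$.*
3. *$\mathcal H_s$ has a semidefinite description of size polynomial in $p$.*

*Proof.* See Section 3.1. □

**The test.** The algorithm keeps weights $w_i\in[0,1]$, initially one, and the matrix $S=\frac1n\sum_iw_iy_iy_i^\top$. To test $Z\in\mathcal H_r$, compute the scores $q_i=Z[y_i]$. Let $\overline V(Z)$ be $1/n$ times the sum of the $n-m$ smallest scores. Let $\mathcal I$ index the $m$ largest values of $w_iq_i$. Then $Z$ *passes* if

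$$\frac1n\sum_{i\in\mathcal I}w_iq_i\le C_1\big[a\overline V(Z)+(a+\epsilon^2)\operatorname{tr}Z+\omega\operatorname{off}(Z)\big].\tag{2}$$

If $Z$ fails, each $w_i$ with $i\in\mathcal I$ is multiplied by $1-q_i/q_{\max}$, where $q_{\max}=\max\{q_j:j\in\mathcal I,\ w_j>0\}$.

For a nonempty set $U$, let $Z^\star(U)$ maximize $\langle S,Z\rangle$ over $Z\in\mathcal H_r$ with $Z=Z_U$ and $\operatorname{tr}Z=1$.

**Algorithm 1.**

*Screening.* Give each coordinate a counter, initially zero. Let $U$ always denote the set of coordinates whose counter is below one. Perform $r$ rounds, stopping early if $U$ is empty. In each round, compute and test $Z^\star(U)$ repeatedly until it passes, and then add its diagonal to the counters. At the end put $J=U^c$, so that $|J|\le r$.

*Estimation.* Test the matrices below. Restart this stage after any failure.

1. $Z^\star(U)$, if $U$ is nonempty.
2. The matrices $vv^\top$, where $v$ runs over a $c_0$-net of the unit sphere of $W$. Here $W\subseteq\mathbb R^J$ is spanned by the $\min\{k+1,|J|\}$ leading eigenvectors of $S_J$ in $\mathbb R^J$. The sphere and the net use the norm $F[v]^{1/2}$, where $F=aS+(a+\epsilon^2)I$.
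3. The matrices $X_1,\dots,X_k$ that solve

$$\max\ \sum_{l=1}^k\Big(1+\frac{k-l}{k}\Big)\langle S,X_l\rangle\quad\text{subject to}\quad X_l\in\mathcal H_s,\quad \operatorname{tr}X_l=1,\quad \sum_lX_l\preceq I.\tag{3}$$

When all of them pass, return $\widehat X=\sum_lX_l\in\mathcal F(k)$.

Each failure sets a positive weight to zero, and the net has at most $C^k$ points. By Lemma 1 the running time is $C^k\operatorname{poly}(n,p)$. We follow the usual convention that eigenproblems and semidefinite programs are solved exactly.

**Definition 2.** *A PCA-like algorithm has a feasible set $\mathcal C\subseteq\mathcal F(k)$ containing $\Pi$, and parameters $\mu\ge0$ and $0\le\eta<1$. On input $M\succeq0$ it returns $X\in\mathcal C$ with*

$$\langle M,X\rangle-\mu\|X\|_1\ge(1-\eta)\big(\langle M,\Pi\rangle-\mu\|\Pi\|_1\big).$$

This is the property used by Yang & Xu (2015). It implies

$$\langle M,\Pi-X\rangle\le\eta\langle M,\Pi\rangle+\mu\|\Pi\|_1.\tag{4}$$

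### 1.1. Upper Bound on the Subspace Distance

**Theorem 1.** *In the model above, suppose that (1) holds, $n\ge C(d+\log p)$ and $\delta\ge C\phi$. With probability at least $1-p^{-10}$,*

$$\|\widehat X-\Pi\|_F\le Ck\,\frac{\sqrt{1+\lambda_k}}{\lambda_k-\lambda_{k+1}}\sqrt{\epsilon^2+L\kappa^2+\alpha\Delta}.\tag{5}$$

*Moreover, for any $\Lambda>0$, one call to a PCA-like algorithm on $\Lambda\widehat X$ returns $X\in\mathcal C$ with*

$$\|X-\Pi\|_F\le2\|\widehat X-\Pi\|_F+\sqrt{2\eta k+2\mu\|\Pi\|_1/\Lambda}.$$

*Proof.* See Section 3. □

The penalty term can be made arbitrarily small by increasing $\Lambda$. For comparison, the bound in Theorem 2 of Yang & Xu (2015, supplement) is never below $\sqrt{k\rho\|A\|_2^2/\delta}\ge\sqrt{k\rho}$. The bound (5) tends to zero as $\lambda_k$ grows with the other quantities fixed.

Consider the case $\Gamma=I$ with $k=d$ fixed, and let $\lambda$ be the smallest nonzero eigenvalue of $AA^\top$, which we take to have rank $k$. If $\lambda\ge C(\alpha+\omega)$, then (5) gives

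$$\|\widehat X-\Pi\|_F\lesssim\frac{\sqrt{1+\lambda}}{\lambda}\left(\sqrt{\frac{\min\{s\log p,\,p\}}n}+\alpha+\sqrt{\alpha\omega}\right).\tag{6}$$

The other spikes may be arbitrarily larger than $\lambda$. The first term is the outlier-free minimax rate when $2k\le s\le p^{1-c}$ or $s=p$ (Cai et al., 2013). The third term is dominated by the others if $s=p$, or $n\gtrsim s^2\log p/\alpha^2$, or $\alpha\le\kappa$. The second term is necessary:

**Theorem 2.** *There are absolute constants $\theta,b,c>0$ with the following property. Let $0<\rho\le1/4$, $\lambda>0$ and $k<s\le p$. For every estimator $X$, there are an adversary and a law in our model with $d=k$, $\Gamma=I$ and $AA^\top=\lambda\Pi$ such that, with probability at least $3/8$,*

$$\|X-\Pi\|_F\ge c\min\{1,\alpha\sqrt{1+\lambda}/\lambda\}.$$

*Proof.* See Section 3.7. □

Theorem 2 concerns our sub-Gaussian model. It does not show that the logarithm in $\alpha$ is needed for Gaussian noise.

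### 1.2. Lower Bound on the Expressed Variance

Let $R(X)=\langle\Sigma,\Pi-X\rangle$, $H=\langle\Sigma,\Pi\rangle$ and $\overline H=\langle AA^\top,\Pi\rangle$. When $\Gamma=I$, the expressed variance of $X\in\mathcal F(k)$ is

$$\operatorname{E.V}(X)=\langle AA^\top,X\rangle/\overline H=1-R(X)/\overline H.$$

The results of this subsection need no eigengap.

**Theorem 3.** *In the model above, suppose that (1) holds and $n\ge C(d+\log p)$. With probability at least $1-p^{-10}$,*

$$R(\widehat X)\le Ck^2\phi=Ck^2\big[(\alpha+\kappa)L+\epsilon\sqrt L+\omega\big].$$

*Proof.* See Section 4. □

A random rank-$k$ projection with mean $\widehat X$ has the same expected loss. Every $X\in\mathcal F(k)$ satisfies $R(X)\ge\frac\delta2\|X-\Pi\|_F^2$ (Vu et al., 2013, Lemma 3.1). Hence Theorem 2 with $\lambda=\alpha$ shows that a loss of order $\alpha$ cannot be avoided.

A PCA-like algorithm can also take the place of (3).

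**Theorem 4.** *Make the assumptions of Theorem 3, and take a PCA-like algorithm with $\mathcal C\subseteq\mathcal H_s$. In item 3 of Algorithm 1, run it on $S$ and test its output instead. With probability at least $1-p^{-10}$, its final output $X$ satisfies both*

$$R(X)\le C\big[\eta H+\mu\|\Pi\|_1+k\phi+\sqrt{kQH}\big],\tag{7}$$

$$R(X)\le\eta H+\mu\|\Pi\|_1+C\big[(\alpha+\kappa)H+\epsilon\sqrt{kH}+k\phi\big].\tag{8}$$

*Proof.* See Section 4. □

Inequality (7) removes the error floor, while (8) is a filtering bound of the usual kind that keeps the factor $1-\eta$. Yang & Xu assume that feasible matrices have at most $\gamma^2$ nonzero entries. By Lemma 1, Theorem 4 covers these with $s=\max\{\gamma,|T|\}$.

**Corollary 1.** *Consider a sequence of problems satisfying the assumptions of Theorem 3, with $\Gamma=I$ and with $k=d$, $\theta$ and $b$ fixed. Suppose that $p\to\infty$ and*

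$$\min\{s,\max(1,p/n)\}/\overline H\to0.$$

*Then the expressed variance of the $k$ leading eigenvectors of $\widehat X$ tends to one in probability. The same holds for the output in Theorem 4 if $\eta\to0$ and $\mu\|\Pi\|_1/\overline H\to0$.*

*Proof.* See Section 4. □

The corollary allows any fixed $\rho<1/2$ for which (1) holds. The corresponding asymptotic guarantee of Yang & Xu (2015, supplement, Theorem 4) never exceeds $(1-\eta)(1-\rho)$.

### 1.3. Relation to Earlier Results

**Sparse subspaces.** Beyond Yang & Xu (2015), the efficient outlier-robust guarantees known to us concern a single spike, $\Sigma=I+\lambda vv^\top$, and small $\rho$ (Balakrishnan et al., 2017; Li, 2017; Diakonikolas et al., 2019, 2024). For Gaussian data, Li obtains error $\widetilde O(\rho)(1+\lambda)/\lambda$ from about $s^2\log p/\rho^2$ samples and leaves the large-spike regime open. Bound (6) improves the dependence on $\lambda$ by a factor $\sqrt{1+\lambda}$. It also allows several unequal spikes and smaller samples, and Theorem 1 allows an unknown residual covariance.

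For one bounded Gaussian spike under Huber contamination, Diakonikolas et al. (2024) obtain $O(\rho/\lambda)$, which is sharper than (6) by a logarithm. Chen et al. (2018) treat several bounded spikes with a depth estimator for which no polynomial-time algorithm is given. General covariances without outliers are treated by Wang et al. (2014) and Kumar et al. (2026).

**Unconstrained subspaces.** For small $\rho$ and $n\gtrsim p/\alpha^2$, Jambulapati et al. (2020, 2024) obtain $R\lesssim\alpha(\lambda_1+\dots+\lambda_k)$. For fixed $k$, Theorem 3 replaces this sum by $1+\lambda_{k+1}$. Their running time, unlike ours, is polynomial in $k$. Chen et al. (2025) obtain error proportional to the noise, in time exponential in the rank. Their bound contains $\sqrt{\operatorname{tr}\Gamma/\lambda}$ and does not decrease with $n$.

**Borrowed ideas.** The weight update and its invariant follow Xu et al. (2013), Yang & Xu (2015) and the filtering literature (Diakonikolas & Kane, 2023). The $\ell_1$ relaxation is due to d'Aspremont et al. (2007), and its use for finding outliers to Balakrishnan et al. (2017). We impose it on every principal submatrix; Cifuentes & Li (2026) study other conic relaxations of sparsity. The Fantope analysis builds on Vu et al. (2013). One matrix per component is used by Cory-Wright & Pauphilet (2022), and decreasing weights go back to Brockett (1991). Iakovidis & Pensia (2026) prove a sub-Gaussian stability bound closely related to Lemma 4.

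**Limitations.** We do not claim that the powers of $k$ or the term $\sqrt{\alpha\omega}$ are optimal. Our constants are not tracked and deteriorate as $\rho\to1/2$. The asymptotic bound of Yang & Xu is explicit, and their algorithm needs fewer input parameters.

## 2. Concentration Results

The sample size assumption lets us take $\kappa\le\min\{1,cb\}$. The definitions then give

$$\begin{gathered}a\le\alpha+\kappa\le2,\qquad \kappa^2\le2\epsilon^2,\qquad \max\{\epsilon,\epsilon^2\}\le\omega,\qquad \kappa^2\omega\le3\epsilon^2,\\ \Delta\le C(L+\omega),\qquad a\Delta\le CQ,\qquad Q\le C\phi.\end{gathered}\tag{9}$$

For $Z\succeq0$ and any set $U$, we also use

$$Z\preceq2Z_U+2Z_{U^c},\qquad Z_{U^c}\preceq2Z+2Z_U.\tag{10}$$

Until $C_0$ is chosen, $r$ may be any integer that is at least $2s$, and no constant depends on it. Call $u\in[0,1]^n$ *admissible* if $\sum_i(1-u_i)\le2m$.

Below we use at most $p^2+2p+20$ events, each failing with probability at most $p^{-20}$. Thus Lemmas 4–7 hold together with probability at least $1-p^{-10}$. All later upper bounds are deterministic on this event.

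### 2.1. Concentration for the Factors and the Noise

For i.i.d. pairs $(g_i,f_i)$, put $K(g,f)=\frac1n\sum_ig_if_i^\top-\mathbb Egf^\top$.

**Lemma 2.** *Suppose that the unit marginals of $g\in\mathbb R^{p_1}$ and $f\in\mathbb R^{p_2}$ have sub-Gaussian norm at most $2\theta$. With probability at least $1-p^{-20}$, we have $\|K(g,f)\|_2\le C(\sqrt q+q)$, where $q=(p_1+p_2+\log p)/n$.*

*Proof.* A product of two such marginals is sub-exponential. Apply Bernstein's inequality and a union bound over $1/4$-nets of the two spheres. □

**Lemma 3.** *(Talagrand's comparison inequality; Vershynin, 2018, Section 8.6) Let $Y$ be a centered random vector whose unit marginals have sub-Gaussian norm at most $C\theta$. Let $g$ be standard Gaussian and let $\mathcal T$ be bounded. With probability at least $1-2e^{-t^2}$,*

$$\sup_{v\in\mathcal T}|\langle Y,v\rangle|\le C\Big(\mathbb E\sup_{v\in\mathcal T}|\langle g,v\rangle|+t\sup_{v\in\mathcal T}\|v\|_2\Big).$$

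**Lemma 4.** *Let $(j,\alpha_j)$ be either $(2m,\alpha)$ or $(n,1)$. For all $|\mathcal I|\le j$ and $Z\in\mathcal H_r$,*

$$\Big\|\frac1n\sum_{i\in\mathcal I}x_ix_i^\top\Big\|_2\le C(\alpha_j+\kappa^2),\qquad \frac1n\sum_{i\in\mathcal I}Z[\xi_i]\le C\big[(\alpha_j+\epsilon^2)\operatorname{tr}Z+\omega\operatorname{off}(Z)\big].$$

*Proof.* We may assume $|\mathcal I|=j\ge1$. Let $Y$ have columns $\xi_i$, or $x_i$, for $i\in\mathcal I$. By independence, $Y$ satisfies the hypothesis of Lemma 3 when viewed as a vector.

For a family $\mathcal Z$ of positive semidefinite matrices of trace one, take $\mathcal T=\{Z^{1/2}B:Z\in\mathcal Z,\ \|B\|_F\le1\}$. This set has radius at most one, and the squared supremum in Lemma 3 equals $\sup_{\mathcal Z}\langle YY^\top,Z\rangle$. Let $\Omega$ be a standard Gaussian matrix of the same shape as $Y$. The square of the Gaussian expectation in Lemma 3 has the following bounds.

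- For any $\mathcal Z$, it is at most $\mathbb E\|\Omega\|_2^2$. This is at most $C(j+p)$ for $\xi$ and $C(j+d)$ for $x$.
- For $\mathcal Z\subseteq\mathcal H_r$, it is at most $j+r\,\mathbb E\|\Omega\Omega^\top-jI\|_\infty\le j+Cnr\kappa$.
- For the matrices $vv^\top$ with $v$ an $r$-sparse unit vector, it is at most $C(j+r\log p)$ by Chevet's inequality.

Take $t^2=\log\binom nj+21\log p\le Cn(\alpha_j+\kappa^2)$ and a union bound over $\mathcal I$. Since $j\le Cn\alpha_j$, the first claim follows.

For the noise, we obtain the bound $C(\alpha_j+\omega)\operatorname{tr}Z$ on $\mathcal H_r$. By diagonalization, we also obtain $C(\alpha_j+\epsilon^2)\operatorname{tr}Z$ when $Z$ is supported on $r$ coordinates. Combine them by (10), with $U$ indexing the $r$ largest diagonal entries. □

**Lemma 5.** *For all admissible $u$, we have $\frac1n\sum_iu_ix_ix_i^\top\succeq\frac{b^3}{2}I$.*

*Proof.* The sets $\{x:|v^\top x|\ge b\}$ have VC dimension $O(d)$. Their empirical frequencies are therefore uniformly within $C\kappa\le b/2$ of their probabilities. By (1), for each unit $v$ the points in this set have total $u$-weight at least $bn/2$. □

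### 2.2. Concentration for the Authentic Samples

Put $G_u=\frac1n\sum_iu_iz_iz_i^\top$ and $\widehat\Sigma=\frac1n\sum_iz_iz_i^\top$. Define

$$\psi(Z)=a\langle\Sigma,Z\rangle+(a+\epsilon^2)\operatorname{tr}Z+\omega\operatorname{off}(Z),\qquad \nu(Z)=(1+\epsilon^2)\operatorname{tr}Z+\omega\operatorname{off}(Z).$$

**Lemma 6.** *For all admissible $u$ and all $Z\in\mathcal H_r$:*

(a) $0\le\langle\widehat\Sigma-G_u,Z\rangle\le C\psi(Z)$.

(b) $c\langle\Sigma,Z\rangle-C\nu(Z)\le\langle G_u,Z\rangle\le C\langle\Sigma,Z\rangle+C\nu(Z)$.

(c) $|\langle\widehat\Sigma-\Sigma,Z\rangle|\le C\big[\kappa\langle\Sigma,Z\rangle+\epsilon\sqrt{\langle\Sigma,Z\rangle\operatorname{tr}Z}+\omega\operatorname{tr}Z\big]$.

(d) $\|Z^{1/2}(\widehat\Sigma-\Sigma)\Pi(I+\Sigma)^{-1/2}\|_F^2\le C\big[\kappa^2\langle\Sigma,Z\rangle+\epsilon^2\operatorname{tr}Z\big]$.

*Proof.* We have $\Sigma-CI\preceq AA^\top\preceq\Sigma$ and

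$$\tfrac12Z[Ax_i]-Z[\xi_i]\le Z[z_i]\le2Z[Ax_i]+2Z[\xi_i].$$

The vector $(1-u_i)_i$ is a convex combination of indicators of sets of size at most $2m$. So Lemma 4 with $j=2m$ gives (a). Lemma 4 with $j=n$ and Lemma 5 give (b).

Let the columns of $V$ be an orthonormal basis of the range of $\Pi$. Let $f$ be either $x$ or $V^\top(I+\Sigma)^{-1/2}z$. In both cases $f$ has dimension at most $d$ and satisfies the hypothesis of Lemma 2. Hence $\|K(x,f)\|_2\le C\kappa$, and every row of $K(\xi,f)$ has norm at most $C\kappa$.

We also have $\|K(\xi,f)\|_2\le C\sqrt{p/n}$. For $p\le n$ this is Lemma 2. For $p>n$ it follows by Cauchy–Schwarz from $\|\frac1n\sum\xi_i\xi_i^\top\|_2\le Cp/n$ and $\|\frac1n\sum f_if_i^\top\|_2\le C$. Consequently,

$$\|Z^{1/2}K(\xi,f)\|_F^2\le C\min\{\kappa^2\|Z\|_1,(p/n)\operatorname{tr}Z\}\le C\epsilon^2\operatorname{tr}Z.$$

Applying Lemma 2 both entrywise and in operator norm gives $|\langle K(\xi,\xi),Z\rangle|\le C\omega\operatorname{tr}Z$. Now (c) follows by Cauchy–Schwarz from

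$$\widehat\Sigma-\Sigma=AK(x,x)A^\top+K(\xi,x)A^\top+AK(\xi,x)^\top+K(\xi,\xi).$$

For the second choice of $f$, we have $(\widehat\Sigma-\Sigma)(I+\Sigma)^{-1/2}V=AK(x,f)+K(\xi,f)$. This gives (d). □

**Lemma 7.** *Let $u$ be admissible, $0\le t\le\lambda_{k+1}$ and $Z\in\mathcal H_r$. If $e=\langle\Sigma-tI,Z\rangle\ge0$, then $\psi(Z)\le C(e+\phi\operatorname{tr}Z)$ and*

$$ce-C\phi\operatorname{tr}Z\le\langle G_u-tI,Z\rangle\le C(e+\phi\operatorname{tr}Z).$$

*Proof.* Normalize $\operatorname{tr}Z=1$. Then $\langle\Sigma,Z\rangle\le e+L$, which gives the bound on $\psi$. By Lemma 6(a,c) and (9),

$$|\langle G_u-\Sigma,Z\rangle|\le C'(\alpha+\kappa)e+C\epsilon\sqrt e+C\phi\le\big(C'(\alpha+\kappa)+\tfrac14\big)e+C\phi.$$

This proves the upper bound. It also proves the lower bound if $C'(\alpha+\kappa)\le1/4$. Otherwise $L+\omega\le C\phi$, and Lemma 6(b) gives $\langle G_u-tI,Z\rangle\ge ce-C(L+\omega)$. □

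## 3. Proofs for Section 1.1

After proving Lemma 1, we proceed in four steps.

1. Show that the updates remove more outlier weight than authentic weight.
2. Show that little signal remains outside $J$.
3. Bound the remaining outliers on all of $\mathcal H_r$, including matrices that were never tested.
4. Bound what a passing matrix can gain by leaving the principal subspace.

### 3.1. Proof of Lemma 1

*Proof.* For part 1, note that $\|Z_U\|_1\le s\|Z_U\|_F\le s\operatorname{tr}Z_U$.

For part 2, let $Y=\Pi^\perp Z\Pi^\perp$. Then $Y_{T^c}=Z_{T^c}$. Given $U$, put $U_1=U\cap T$, $U_2=U\setminus T$ and $t_j=\operatorname{tr}Y_{U_j}$. We have $\|Y_{U_j}\|_1\le st_j$ for $j=1,2$. For $i\in U_1$, choose a sign vector $v$ supported on $U_2$ that matches row $i$. Then

$$\sum_{j\in U_2}|Y_{ij}|=(Yv)_i\le\sqrt{Y_{ii}\,Y[v]}\le\sqrt{Y_{ii}\,st_2}.$$

Summing over $i$ gives at most $s\sqrt{t_1t_2}$. Thus $\|Y_U\|_1\le s(\sqrt{t_1}+\sqrt{t_2})^2\le2s\operatorname{tr}Y_U$.

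For part 3 we use the duality behind the densest subgraph program (Charikar, 2000). We claim that $Z\succeq0$ lies in $\mathcal H_s$ exactly when there are numbers $P_{ij}\ge0$ with

$$P_{ij}+P_{ji}\ge2|Z_{ij}|\ \text{ for all }i,j,\qquad \sum_jP_{ij}\le sZ_{ii}\ \text{ for all }i.$$

Summing over $U\times U$ proves sufficiency. Conversely, give coordinate $i$ a supply $sZ_{ii}$. Let each pair $\{i,j\}$ demand $2|Z_{ij}|$ from its endpoints, and let each singleton $\{i\}$ demand $Z_{ii}$ from $i$. A family of demands with union $U$ totals at most $\|Z_U\|_1\le s\operatorname{tr}Z_U$. By the max-flow min-cut theorem, all demands can be met. □

### 3.2. Step 1

Write $S=G+E$, where $G$ is the sum over $i\notin\mathcal O$ and $E\succeq0$ is the sum over $i\in\mathcal O$.

**Lemma 8.** *If $C_1$ is large enough, then at all times $G=G_u$ for an admissible $u$. Every passing $Z$ satisfies $\langle E,Z\rangle\le C\psi(Z)$.*

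*Proof.* At least $n-m$ points are authentic, so $\overline V(Z)\le\langle\widehat\Sigma,Z\rangle$. The $n-m$ smallest scores include at least $n-2m$ authentic ones, so $\overline V(Z)\ge\langle G_{u'},Z\rangle$ for some admissible $u'$. By Lemma 6(b) and $a\le2$, the bracket in (2) lies between $c\psi(Z)$ and $C\psi(Z)$. The left side of (2) is at least $\langle E,Z\rangle$, which proves the second claim.

By Lemma 6(a), authentic points contribute at most $C\psi(Z)$ to the left side of (2), with $C$ independent of $C_1$. Choose $C_1$ so that this is at most half of the right side. After a failure, point $i\in\mathcal I$ loses weight $w_iq_i/q_{\max}$, so the outliers lose more than the authentic points. Hence

$$\sum_{i\notin\mathcal O}(1-w_i)\le\sum_{i\in\mathcal O}(1-w_i)\le m$$

throughout, and $u_i=w_i\mathbf 1\{i\notin\mathcal O\}$ is admissible. □

Put $\Sigma_0=\Sigma-\lambda_pI\succeq0$. Lemmas 7 and 8 give, for $Z\in\mathcal H_r$,

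$$\langle S-\lambda_pI,Z\rangle\ge\langle E,Z\rangle+c\langle\Sigma_0,Z\rangle-C\phi\operatorname{tr}Z,\tag{11}$$

$$\langle S-\lambda_pI,Z\rangle\le C\langle\Sigma_0,Z\rangle+C\phi\operatorname{tr}Z\qquad\text{if }Z\text{ passes}.\tag{12}$$

### 3.3. Step 2

**Lemma 9.** *If $C_0$ is large enough, then after screening $\|(\Sigma_0)_U\|_2\le C\Delta$.*

*Proof.* The matrix $N_0=\Pi\Sigma_0\Pi$ is supported on $T$, and $N_0\preceq\Sigma_0\preceq N_0+\Delta I$. It suffices to bound $\ell=\|(N_0)_U\|_2$, which cannot increase as $U$ shrinks.

Consider a round with $\ell>0$, and let $Z$ be its passing matrix. A leading unit eigenvector $v$ of $(N_0)_U$ is supported on $T\cap U$. So $vv^\top$ is feasible in the definition of $Z^\star(U)$. By (11) and (12),

$$c\ell-C\phi\le(S-\lambda_pI)[v]\le\langle S-\lambda_pI,Z\rangle\le C\ell\operatorname{tr}Z_T+C\Delta.$$

Hence there are constants $C_2,c_2$, independent of $r$, such that $\ell\ge C_2\Delta$ implies $\operatorname{tr}Z_T\ge c_2$.

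Each such round adds at least $c_2$ to the counters in $T$. Every counter stays below two, so there are fewer than $2s/c_2$ such rounds. Take $C_0\ge\max\{2,2/c_2\}$. Then $\ell<C_2\Delta$ at the end of screening. □

### 3.4. Step 3

From now on the weights are the final ones. Put $M=\Sigma_0+\Delta I$.

**Lemma 10.** *For all $Z\in\mathcal H_r$, we have $\langle E,Z\rangle\le C\langle M,Z\rangle$.*

*Proof.* We treat $U$, then $W$, then $\mathbb R^J$.

*Matrices supported on $U$.* The maximizer $Z^\star(U)$ passes. By (12) and Lemma 9, its objective value is at most $\lambda_p+C\Delta$. Since $Z_U\in\mathcal H_r$, inequality (11) gives

$$\langle E,Z_U\rangle\le C\Delta\operatorname{tr}Z_U.\tag{13}$$

*Vectors in $W$.* For $v\in\mathbb R^J$ we have $\psi(vv^\top)=\Psi[v]$, where $\Psi=a\Sigma+(a+\epsilon^2)I\preceq CM$. By Lemmas 6(b) and 8, there is $C_3\ge1$ such that

- $\Psi[v]\le C_3F[v]$ for all $v\in\mathbb R^J$;
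- $F[v]\le C_3\Psi[v]$ and $E[v]\le CF[v]$ whenever $vv^\top$ passes.

Fix the mesh $c_0=1/(2C_3)$. If $v\in W$ and $F[v]=1$, comparison with a nearest net point gives

$$\Psi[v]^{1/2}\ge C_3^{-1/2}-c_0C_3^{1/2}=\tfrac12C_3^{-1/2}.$$

The maximum of the seminorm $E[v]^{1/2}$ on this sphere is at most twice its maximum on the net. Therefore $E[v]\le CF[v]\le C\Psi[v]\le CM[v]$ on $W$. By Lemma 7, also $(S-\lambda_pI)[v]\le CM[v]$ on $W$.

*Vectors in $\mathbb R^J$.* If $W\ne\mathbb R^J$, then $\dim W=k+1$, so $W$ contains a unit vector $v$ with $\Pi v=0$. This vector has $M[v]\le2\Delta$. Hence the $(k+1)$st eigenvalue of $S_J$ is at most $\lambda_p+C\Delta$. For $v_2\in\mathbb R^J$ orthogonal to $W$, (11) now gives

$$E[v_2]+M[v_2]\le C\Delta\|v_2\|_2^2.$$

Write any $v\in\mathbb R^J$ as $v_1+v_2$, with $v_1\in W$ and $v_2\perp W$. Using $M[v_1]\le2M[v]+2M[v_2]$, we get

$$E[v]\le2E[v_1]+2E[v_2]\le CM[v].\tag{14}$$

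Finally, (10), (13) and (14) give $\langle E,Z\rangle\le C\langle M,Z_J\rangle+C\Delta\operatorname{tr}Z$. By (10) and Lemma 9, $\langle M,Z_J\rangle\le2\langle M,Z\rangle+C\Delta\operatorname{tr}Z$. Since $M\succeq\Delta I$, the lemma follows. □

### 3.5. Step 4

Put $t=\lambda_{k+1}$ and $N=\Pi(\Sigma-tI)\Pi\succeq\delta\Pi$.

**Lemma 11.** *Suppose that $Z\in\mathcal H_s$ passes. Let $Y=\Pi^\perp Z\Pi^\perp$, and put*

$$\tau=\operatorname{tr}Z,\qquad h=\operatorname{tr}Y,\qquad e=\langle N,Z\rangle,\qquad f=\langle tI-\Sigma,Y\rangle.$$

*Then $f\ge0$ and*

$$\langle S-tI,Z-\Pi Z\Pi\rangle\le-f+C\Big[\phi h+\sqrt{Qeh}+\min\big\{\phi\tau,\sqrt{Q(L+\omega)\tau h}\big\}\Big].$$

*Proof.* We have $\langle\Sigma,Y\rangle\le th$, so $f\ge0$. By Lemma 1, both $Y$ and $\Pi Z\Pi$ lie in $\mathcal H_r$. Also $\operatorname{off}(Z)\le\operatorname{tr}Z_{T^c}\le h$. With $a_0=aL+\epsilon^2\le C\phi$, it follows that

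$$\psi(Z)\le ae+a_0\tau+\omega h,\qquad \psi(\Pi Z\Pi)\le ae+a_0\tau,\qquad \psi(Y)\le C\phi h.$$

*Authentic points.* Let $D=\widehat\Sigma-G\succeq0$. Since $\Pi$ commutes with $\Sigma$,

$$\langle G-tI,Z-\Pi Z\Pi\rangle=\langle G-tI,Y\rangle+2\langle\widehat\Sigma-\Sigma,\Pi^\perp Z\Pi\rangle-2\langle D,\Pi^\perp Z\Pi\rangle.$$

The first term is at most $-f+C\phi h$, by $G\preceq\widehat\Sigma$ and Lemma 6(c). Put $Q_0=\epsilon^2+L\kappa^2$. Cauchy–Schwarz and Lemma 6(d), applied to $Y$, give

$$\begin{aligned}|\langle\widehat\Sigma-\Sigma,\Pi^\perp Z\Pi\rangle|&\le\|(I+\Sigma)^{1/2}\Pi Z^{1/2}\|_F\,\|Y^{1/2}(\widehat\Sigma-\Sigma)\Pi(I+\Sigma)^{-1/2}\|_F\\&\le C\sqrt{(e+L\tau)Q_0h}.\end{aligned}$$

Cauchy–Schwarz and Lemma 6(a) give

$$|\langle D,\Pi^\perp Z\Pi\rangle|\le\sqrt{\langle D,\Pi Z\Pi\rangle\langle D,Y\rangle}\le C\sqrt{(ae+a_0\tau)\phi h}.$$

*Outliers.* The triangle inequality for $E^{1/2}(\Pi+\Pi^\perp)Z^{1/2}$ reads

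$$\langle E,Z\rangle^{1/2}\le\langle E,\Pi Z\Pi\rangle^{1/2}+\langle E,Y\rangle^{1/2}.$$

Therefore

$$\langle E,Z-\Pi Z\Pi\rangle\le\min\big\{\langle E,Z\rangle,\ 2\sqrt{\langle E,Z\rangle\langle E,Y\rangle}\big\}.$$

Lemma 8 gives $\langle E,Z\rangle\le C(ae+a_0\tau+\omega h)$, and Lemma 10 gives $\langle E,Y\rangle\le C\Delta h$. The function $y\mapsto\min\{y,\sqrt{y\Delta h}\}$ is nondecreasing and subadditive. So the outliers contribute at most

$$C\big[\sqrt{a\Delta eh}+\min\{a_0\tau,\sqrt{a_0\Delta\tau h}\}+\omega h\big].$$

*Collecting terms.* By (9) and $\phi\le\Delta$, the terms containing $e$ total at most $C\sqrt{Qeh}$. The terms containing $\tau$ are

$$\sqrt{LQ_0\tau h},\qquad \sqrt{a_0\phi\tau h},\qquad \min\{a_0\tau,\sqrt{a_0\Delta\tau h}\}.$$

Each is at most $C\phi\tau$, because $h\le\tau$ and $\sqrt{LQ_0}\le\phi$. Each is also at most $C\sqrt{Q(L+\omega)\tau h}$, because $a_0\Delta=La\Delta+\epsilon^2\Delta\le CQ(L+\omega)$. □

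### 3.6. Proof of Theorem 1

*Proof.* Apply Lemma 7 to vectors in the range of $\Pi$, and use $E\succeq0$. For a suitable $C_4$,

$$B:=\Pi(S-tI)\Pi+C_4\phi\Pi\succeq cN.$$

Let $\beta_1\ge\dots\ge\beta_k\ge0$ be the eigenvalues of $B$ on that range, with orthonormal eigenvectors $v_l$. The tuple $(v_lv_l^\top)_l$ is feasible in (3).

Let $h_l,e_l,f_l$ be the quantities of Lemma 11 for $X_l$, and put $h=\sum_lh_l$. Define $\sigma_0=0$ and

$$\sigma_j=\sum_{l\le j}\big(\beta_l-\langle B,X_l\rangle\big).$$

The matrix $P_j=\sum_{l\le j}\Pi X_l\Pi$ satisfies $0\preceq P_j\preceq\Pi$ and has trace $j-\sum_{l\le j}h_l$. Thus $\langle B-\beta_j\Pi,P_j\rangle\le\sum_{l\le j}(\beta_l-\beta_j)$, which rearranges to

$$\sigma_j\ge\beta_j\sum_{l\le j}h_l\ge0.\tag{15}$$

For each $l$,

$$\langle S,v_lv_l^\top-X_l\rangle=\beta_l-\langle B,X_l\rangle-C_4\phi h_l-\langle S-tI,X_l-\Pi X_l\Pi\rangle.$$

Multiply by the weights in (3), which lie in $[1,2]$, and sum. By optimality, the left side is at most zero. Lemma 11 then gives

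$$\Phi:=\sigma_k+\frac1k\sum_{j<k}\sigma_j+\sum_lf_l\le C\Big[\phi h+\sum_l\sqrt{Qe_lh_l}+\min\big\{k\phi,\sqrt{kQ(L+\omega)h}\big\}\Big].\tag{16}$$

The large eigenvalues enter the right side only through the $e_l$, and the partial sums absorb them. Indeed,

$$ce_l\le\langle B,X_l\rangle=\beta_l+\sigma_{l-1}-\sigma_l.$$

By (15) and $h_l\le1$, we get $ce_lh_l\le\sigma_l+\sigma_{l-1}$. Since $\sum_j\sigma_j\le k\Phi$, Cauchy–Schwarz gives

$$\sum_l\sqrt{Qe_lh_l}\le Ck\sqrt{Q\Phi}.$$

Next, the matrix $\Pi-P_k\succeq0$ has trace $h$, and $\langle B,\Pi-P_k\rangle=\sigma_k$. Hence

$$R(\widehat X)=\langle N,\Pi-P_k\rangle+\sum_lf_l$$

lies between $\delta h$ and $C\Phi$. Using $Ck\sqrt{Q\Phi}\le\Phi/2+C^2k^2Q/2$ in (16), we obtain

$$\delta h\le R(\widehat X)\le C\Big[k^2Q+\phi h+\min\big\{k\phi,\sqrt{kQ(L+\omega)h}\big\}\Big].\tag{17}$$

So far we have not used an eigengap. If $\delta\ge C\phi$ for a large enough $C$, the term $\phi h$ can be absorbed on the left. Then

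$$h\le C\Big[\frac{k^2Q}{\delta}+\frac{kQ(L+\omega)}{\delta^2}\Big]\le\frac{Ck^2Q(1+\lambda_k)}{\delta^2},$$

because $\delta+L=1+\lambda_k$ and $\omega\le\delta$. Every $X\in\mathcal F(k)$ satisfies $\|X-\Pi\|_F^2\le2\langle\Pi,\Pi-X\rangle$. For $\widehat X$ the right side is $2h$, which proves (5).

Finally, let $X$ be the output of a PCA-like algorithm on $\Lambda\widehat X$. By (4),

$$\tfrac12\|X-\Pi\|_F^2\le\langle\Pi,\Pi-X\rangle\le\|\widehat X-\Pi\|_F\|X-\Pi\|_F+\eta k+\mu\|\Pi\|_1/\Lambda.$$

Solving this quadratic inequality completes the proof. □

### 3.7. Proof of Theorem 2

*Proof.* Choose $\vartheta\in(0,\pi/6]$ with $\sin\vartheta=\frac12\min\{1,\alpha\sqrt{1+\lambda}/\lambda\}$. Let $\Pi_\pm$ project onto the span of $(\cos\vartheta,\pm\sin\vartheta,0,\dots,0)$ and the coordinate vectors numbered $3,\dots,k+1$. Then $\|\Pi_+-\Pi_-\|_F\ge2\sin\vartheta$.

The matrices $\Sigma_\pm=I+\lambda\Pi_\pm$ have the same diagonal part $D$. Their only nonzero correlation is between coordinates 1 and 2. It equals $\pm\chi$, where

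$$\chi=\frac{\lambda\sin\vartheta\cos\vartheta}{\sqrt{D_{11}D_{22}}}\le\frac{\lambda\sin\vartheta}{\sqrt{1+\lambda}}\le\frac\alpha2<\frac13.$$

Put $\rho'=\rho/4$ and $z=D^{1/2}\zeta$. The coordinates $\zeta_3,\dots,\zeta_p$ are independent standard Gaussians. Independently of them, draw $(\zeta_1,\zeta_2)$ as follows.

- With probability $1-\rho'$, draw it from $\mathcal N\big(0,\frac{1-\chi}{1-\rho'}I_2\big)$.
- With probability $\rho'$, set it to $\sqrt{\chi/\rho'}\,(1,\pm1)$ times a uniform random sign.

Then $z$ has covariance $\Sigma_\pm$. The atoms have squared norm at most $4\log(1/\rho)$ and total mass $\rho/4$. So every linear functional of $z$ has sub-Gaussian norm at most an absolute constant times its standard deviation.

To place this law in our model, take $A\in\mathbb R^{p\times k}$ with $AA^\top=\lambda\Pi_\pm$. With an independent $g\sim\mathcal N(0,I_k)$, set

$$x=A^\top\Sigma_\pm^{-1}z+g/\sqrt{1+\lambda},\qquad \xi=z-Ax.$$

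Direct calculation gives $\mathbb Exx^\top=I$, $\mathbb E\xi x^\top=0$ and $\mathbb E\xi\xi^\top=I$. Both vectors are linear in $(z,g)$, so they are sub-Gaussian with an absolute constant $\theta$. On the Gaussian branch, the covariance of $z$ is at least $(1-\chi)D\succeq\Sigma_\pm/2$. On that branch $x$ is therefore Gaussian with covariance at least $I/2$, and (1) holds with $b=1/10$.

Couple the two samples so that they use the same branches and agree on the Gaussian one. By Markov's inequality, with probability at least $3/4$ at most $\rho n$ points use the other branch. The adversary then replaces those points by zero, and the two observed samples coincide. On this event, any estimate is at distance at least $\sin\vartheta$ from one of $\Pi_\pm$. For one of the two laws, this happens with probability at least $3/8$. □

## 4. Proofs for Section 1.2

### 4.1. Proof of Theorem 3

*Proof.* Inequality (17) holds without an eigengap. Substitute $h\le k$ and $Q\le C\phi$. □

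### 4.2. Proof of Theorem 4

*Proof.* Steps 1–4 do not use the program (3), so Lemma 11 applies to $X$. In its notation, $e\le H$ and $h\le\tau=k$. The matrix $X_0=\Pi-\Pi X\Pi$ is positive semidefinite, is supported on $T$ and has trace $h$. Moreover, $R(X)=\langle N,X_0\rangle+f$. Lemmas 7 and 11 give

$$\begin{aligned}\langle S,\Pi-X\rangle&=\langle S-tI,X_0\rangle-\langle S-tI,X-\Pi X\Pi\rangle\\&\ge cR(X)-C\big(k\phi+\sqrt{kQH}\big).\end{aligned}$$

Lemmas 7 and 10 give $\langle S,\Pi\rangle\le C(H+k\Delta)\le C(H+k\phi)$. Together with (4), this proves (7).

For (8), put $\mathcal E=(\alpha+\kappa)H+\epsilon\sqrt{kH}+k\phi$. Lemma 6(a,c) gives $|\langle G-\Sigma,Z\rangle|\le C\mathcal E$ for $Z\in\{X,\Pi\}$. Lemma 8 gives $\langle E,X\rangle\le C\mathcal E$. By (4) and $\langle E,\Pi\rangle\ge0$,

$$\langle\Sigma,X\rangle\ge\langle S,X\rangle-C\mathcal E\ge(1-\eta)H-\mu\|\Pi\|_1-C\mathcal E.\qquad\square$$

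### 4.3. Proof of Corollary 1

*Proof.* Here $L=2$ and $H=\overline H+k$. Both $\phi$ and $Q$ are at most $C\min\{s,\max(1,p/n)\}=o(\overline H)$. Theorems 3 and 4 therefore give $R(X)=o(\overline H)$ for either output $X$, with probability tending to one.

Let $P$ project onto the $k$ leading eigenvectors of $X$. The $(k+1)$st eigenvalue of $X$ is at most $k/(k+1)$, so $I-P\preceq(k+1)(I-X)$. Since $k=d$, we have $\overline H=\operatorname{tr}AA^\top$. Hence

$$1-\operatorname{E.V}(P)=\frac{\langle AA^\top,I-P\rangle}{\overline H}\le\frac{(k+1)R(X)}{\overline H}\to0.\qquad\square$$
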